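# Each Label Costs One Logarithm: Counting the Hinges in Exact Line Search on Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact line search of Yu, Vishwanathan, Günter and Schraudolph lists the nondifferentiable points, or hinges, of a multiclass loss along a line. We ask how long this list can be when the classes are the labelings of a chain of length $n$, with a fixed number $k\ge2$ of labels and arbitrary real, position-dependent features. We construct chains with $\Omega(n(\log n/\log\log n)^{k-1})$ hinges, and prove that no chain has more than $O(n(\log n)^{k-1+\varepsilon})$, for any $\varepsilon>0$. The worst case is therefore $n(\log n)^{k-1+o(1)}$. In particular, no line search that enumerates hinges runs in linear time, even for binary labels, and no single power of $\log n$ bounds its overhead for all $k$. The same bounds hold for parametric shortest paths in layered graphs of fixed width.

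**Keywords:** Exact Line Search, Hinge Loss, Structured Prediction, Parametric Shortest Paths, Lower Bounds

## 1. Introduction

The subBFGS method of Yu et al. (2010) minimizes regularized risks built from the loss

$$l(w)=\max_{z\in\mathcal Z}\,[\Delta(z,z^\circ)+w^\top\phi(z)-w^\top\phi(z^\circ)],\tag{1}$$

where $z^\circ$ is the true label, $\phi$ a feature map, and $\Delta$ a label loss. Along a line $w+\eta p$ this loss is convex and piecewise linear in $\eta$. Their exact line search computes its hinges in $O(|\mathcal Z|\log|\mathcal Z|)$ time, and then walks through them until the objective stops decreasing.

In their closing section Yu et al. single out chains as a case beyond the reach of this procedure, because $\mathcal Z$ is exponentially large. Any improved procedure of the same kind must still visit the hinges, so its cost is governed by their number.

A *$k$-chain of length $n$* has layers $0,\dots,n$, each with $k$ vertices called labels. The edge from label $y$ in layer $t-1$ to label $y'$ in layer $t$ has score $b_t(y,y')+\eta\,a_t(y,y')$, with arbitrary real coefficients. The *envelope* of the chain is

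$$F(\eta)=\max_{z_0,\dots,z_n}\ \sum_{t=1}^n\,[b_t(z_{t-1},z_t)+\eta\,a_t(z_{t-1},z_t)].\tag{2}$$

Let $H(n,k)$ be the largest possible number of hinges of $F$. The halving argument of Gusfield (1980) gives $H(n,k)=O(n^{1+\log_2k})$. We prove the following.

**Theorem 1.** *For every fixed $k\ge2$, $\ H(n,k)=\Omega\big(n\,(\log n/\log\log n)^{k-1}\big)$.*

**Theorem 2.** *For every fixed $k\ge2$ and $\varepsilon>0$, $\ H(n,k)=O\big(n\,(\log n)^{k-1+\varepsilon}\big)$.*

Section 2 relates chains to the line search. Section 3 constructs a maximum of prefix sums with many hinges, which Section 4 uses once for each label after the first to prove Theorem 1. Section 5 proves the rank inequality behind Theorem 2; the counting argument is in the appendices. We review related work in Section 6 and conclude in Section 7.

## 2. Motivation

### 2.1 Every Chain Arises in a Line Search

Given a chain, shift $\eta$ so that all hinges are positive, and let $z^\circ$ be a labeling that is optimal for large $\eta$. Let $\Delta$ be the Hamming loss, $w=(1,0)$, $p=(0,1)$, and

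$$\phi(z)=\sum_t\big(b_t(z_{t-1},z_t),\,a_t(z_{t-1},z_t)\big)-\big(\Delta(z,z^\circ),\,0\big).$$

These features decompose along the chain. The loss $l(w+\eta p)$ equals $F(\eta)$ minus the score of $z^\circ$, so its slope is negative up to the last hinge. The same is true of the $L_2$-regularized objective if the regularization constant is small. The walk then visits every hinge, with just one training instance and two features.

We will freely forbid edges and prescribe end labels. Very negative scores achieve this on any bounded range of $\eta$. We can also join two chains by a layer of zero-score edges, which adds their envelopes. After shifting $\eta$ in one of them, this gives

$$H(n+n'+1,k)\ge H(n,k)+H(n',k).\tag{3}$$

### 2.2 A Toy Example

Take labels $0,1$ and two layers of edges. Fix $\kappa,\xi\in\mathbb R$ and $W>|\kappa|$, and put $x=\eta-\xi$. Keeping the label scores $0$. Changing it scores $Wx$, except that $0\to1$ in the first layer scores $(W+\kappa)x$. With $x_+=\max(x,0)$, the best scores across both layers are

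$$0\to0:\ 2Wx_++\kappa x_+,\qquad 1\to1:\ 2Wx_+,\qquad \text{otherwise at most }\ 2Wx_+-(W-|\kappa|)|x|.\tag{4}$$

Away from $\xi$, a large $W$ thus keeps the two labels apart, while label $0$ gains $\kappa x_+$ on label $1$. Since $\kappa$ may be negative, a sequence of such pairs can accumulate nonconvex functions. A path that switches once from $0$ to $1$ collects a prefix sum of them.

## 3. The Pointwise Maximum of Prefix Sums

**Lemma 3.** *For every integer $r\ge2$ there are $m=O(r^r)$ continuous, compactly supported, piecewise linear functions $g_1,\dots,g_m$, with $O(r^r)$ hinges in total, such that*

$$G=\max_{1\le c\le m}(g_1+\dots+g_c)$$

*has at least $r^{r+1}/4$ hinges at which all the $g_c$ are differentiable. We call these hinges fresh.*

**Proof.** We order strings in two ways: by their first digits in the sum, and by their last digits along the $\eta$-axis.

*Notation.* Consider strings of length at most $r$ over $\{0,\dots,r-1\}$, and call those of length $r$ *words*. Write $t|j$ for the prefix of $t$ of length $j$. Put

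$$\epsilon_j=(4r^2)^{-j},\qquad \beta_1=1,\qquad \beta_{j+1}=\beta_j/\epsilon_j,\qquad \tau(t)=\sum_l t_l\beta_l .$$

On strings of length $j$, the function $\tau$ takes integer values in $[0,r\beta_j)$ and orders them by their last differing digit.

For a word $i$ let $\nu_j(i)=\sum_{l>j}i_l\,r^{l-j-1}$. For a string $t$ of length $j\ge1$, let $\sigma_t(\eta)$ count the words $s$ that extend $t$ and satisfy $\tau(s)+\frac12<\eta$. Then

$$\sigma_t(\tau(i))=\nu_j(i)+\mathbf 1[\tau(t)<\tau(i|j)].\tag{5}$$

For $1\le j\le r$ choose a possibly discontinuous function $q_j$ with $\max(1,r^{r-j-1})$ linear pieces, all of slope $1/\beta_{j+1}$, that is continuous at every $\tau(i)$ and satisfies

$$q_j(\tau(i))=\nu_j(i)+\tau(i|j)/\beta_{j+1}.\tag{6}$$

One piece for each value of $(i_{j+2},\dots,i_r)$ suffices, because these groups of words occupy disjoint intervals under $\tau$.

*The prefix sums.* A *candidate* is a string, possibly empty, with no zero digit. For each candidate $t$ define

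$$f_t=\sum_{j=1}^{|t|}\Big[\sum_{0\le d<t_j}\sigma_{(t_1,\dots,t_{j-1},d)}-t_j\Big(q_j+1-\frac{\tau(t|j)}{\beta_{j+1}}\Big)\Big].\tag{7}$$

By (5) and (6), the $j$th summand at $\tau(i)$ equals $E_j-A_j$, where

$$A_j=\#\{d<t_j:\ \tau(t_1,\dots,t_{j-1},d)\ge\tau(i|j)\},\qquad E_j=t_j\,\frac{\tau(t|j)-\tau(i|j)}{\beta_{j+1}}.$$

We have $A_j\ge0$ and $|E_j|\le r^2\epsilon_j$, and both vanish when $t|j=i|j$. Hence $f_t(\tau(i))=0$ if $t$ is a prefix of $i$. Otherwise let $j$ be the first position where they differ.

- If $t_j>i_j$, the digit $d=i_j$ gives $A_j\ge1$, so $f_t(\tau(i))\le-1+\sum_{l\ge1}r^2\epsilon_l<0$.
- If $t_j<i_j$, then $E_j\le-\epsilon_j$ because $t_j\ge1$, so $f_t(\tau(i))\le-\epsilon_j+\sum_{l>j}r^2\epsilon_l<0$.

So for each of the $(r-1)^r\ge r^r/4$ words $i$ with no zero digit, the maximum at $\tau(i)$ is attained by exactly the $r+1$ prefixes of $i$.

Near $\tau(i)$ each $f_t$ is affine with slope $-\mu_t$, where $\mu_t=\sum_jt_j/\beta_{j+1}$. These slopes are distinct along the prefixes of $i$. Replace $f_t$ by $f_t-\theta\mu_t^2$. For small $\theta>0$, each prefix $t$ is then the unique maximizer at $\tau(i)-2\theta\mu_t$. This gives $r$ hinges near each such $\tau(i)$.

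*The summands.* List the $O(r^r)$ candidates lexicographically, with prefixes first. Let $g_1=f_\emptyset=0$, and let the remaining $g_c$ be the consecutive differences.

The unit step belonging to a word $s$ occurs in (7) exactly for the candidates that follow $s$, so it enters at most one difference. The term in $q_j$ belonging to a prefix of length $j$ occurs for a contiguous run of candidates, so it enters at most two. The total number of pieces of the $g_c$ is therefore

$$O\Big(r^r+\sum_{j=1}^r r^j\max(1,r^{r-j-1})\Big)=O(r^r).$$

Finally, make each $g_c$ continuous and compactly supported by linear interpolation outside the neighborhoods of the $\tau(i)$ used above. This costs $O(1)$ hinges per piece. ∎

## 4. Lower Bounds for Binary and Multiclass Chains

Write $g_c(\eta)=\sum_i\kappa_{ci}(\eta-\xi_{ci})_+$, where the $\xi_{ci}$ are the hinges of $g_c$. Compact support implies

$$\sum_i\kappa_{ci}=\sum_i\kappa_{ci}\,\xi_{ci}=0.\tag{8}$$

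Both constructions below consist of blocks $1,\dots,m$. Each block is followed by a *switch layer*, in which only $0\to0$, $1\to1$ and $0\to1$ are allowed, all with score zero. Paths start at label $0$ and end at label $1$. The letter $C$ denotes a sufficiently large absolute integer constant.

### 4.1 Binary Labels

**Lemma 4.** $H(Cr^r,2)\ge r^{r+1}/4$.

**Proof.** Let block $c$ contain one copy of the toy example for each pair $(\kappa_{ci},\xi_{ci})$. Near the fresh hinges, every $|\eta-\xi_{ci}|$ is bounded away from zero. By (4), for large $W$ an optimal path there has the same label at both ends of every copy. The envelope is thus $G(\eta)+2W\sum_{c,i}(\eta-\xi_{ci})_+$ near the fresh hinges, where the second term is differentiable. ∎

### 4.2 Adding One Label

One extra label lets us place a copy of $G$ at every hinge of a given chain.

**Lemma 5.** $H(Cr^rn,\,k+1)\ge H(n,k)\,r^{r+1}/4$.

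**Proof.** Let $F$ be the envelope of a $k$-chain of length $n$. Up to an affine function, $F(\eta)=\sum_hJ_h(\eta-h)_+$, where $h$ runs over the hinges and $J_h>0$. Rescale the argument of the $g_c$ so that their supports lie in $(-\delta,\delta)$, where $2\delta$ is less than every gap between hinges of $F$. By (8),

$$\hat g_c(\eta):=\sum_i\kappa_{ci}F(\eta-\xi_{ci})=\sum_hJ_h\,g_c(\eta-h).\tag{9}$$

For each $i$, block $c$ contains a $k$-chain with envelope $|\kappa_{ci}|F(\eta-\xi_{ci})$. If $\kappa_{ci}>0$, a path arriving at label $0$ passes through this chain and returns to $0$, while a path at label $1$ waits there with score zero. If $\kappa_{ci}<0$, the roles are reversed. This takes $k+1$ labels, and $n+2$ layers per term.

A path that switches after block $c$ collects the positive terms up to block $c$, and the absolute values of the negative terms after it. The envelope is therefore

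$$\max_c\,(\hat g_1+\dots+\hat g_c)(\eta)+\sum_{\kappa_{ci}<0}|\kappa_{ci}|\,F(\eta-\xi_{ci}).$$

On $(h-\delta,h+\delta)$ the first term equals $J_hG(\eta-h)$, by (9). The second has hinges there only at the points $h+\xi_{ci}$. So every fresh hinge of $G$ appears once for each $h$. ∎

**Proof of Theorem 1.** Apply Lemma 4 once and Lemma 5 $k-2$ times. This gives a $k$-chain of length $n_r=(Cr^r)^{k-1}$ with at least $n_r\,(r/(4C))^{k-1}$ hinges. Given a large $n$, take the largest $r$ with $n_r<n$, so that $r=\Theta(\log n/\log\log n)$. Join $\lfloor n/(n_r+1)\rfloor$ copies by (3), and pad with zero-score layers. ∎

## 5. Optimality of the Exponent

A small perturbation of the offsets $b_t$ cannot reduce the number of hinges. We may thus assume that no nontrivial combination of edge scores with coefficients in $\{-1,0,1\}$ vanishes identically. From now on we discard the finitely many $\eta$ at which such a combination vanishes. Distinct edge sets then have distinct scores, and the optimal path between two vertices is unique.

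### 5.1 Flows and Ranks

Fix $\eta$ and a *span* $[s,e]$ of layers. A *potential* is a function $\pi$ on its vertices with $\pi(y)\ge\pi(x)+\operatorname{score}(x,y)$ for every edge. An edge is *tight* if equality holds. A *$j$-flow* is a set of $j$ vertex-disjoint paths across the span, all tight for one potential.

The *rank of a span* is the largest size of a flow across it. The *rank of a path* is the largest size of a flow containing it. We use four elementary facts.

- **(F1)** Flows restrict to subspans, so restriction cannot decrease either kind of rank.
- **(F2)** The 1-flows are the optimal paths between their endpoints. A span of length one has rank $k$. These are the duality theorems for longest paths and for assignments.
- **(F3)** A given set of paths is a flow for an interval of values of $\eta$, since the conditions are linear in $(\pi,\eta)$.
- **(F4)** Every flow has a potential whose tight edges are exactly its own. Hence it is the unique best system of paths, disjoint or not, that matches its initial vertices to its final vertices.

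To see (F4), note that tight edges form a forest, since a cycle would give a vanishing signed sum of scores. So some function on the vertices increases by $0$ along the edges of the flow and by $1$ along all other tight edges. Add a small positive multiple of it to $\pi$.

**Lemma 6.** *Let $\Pi$ be a $j$-flow and $\Pi'$ a $\rho$-flow across $[s,e]$. For $P\in\Pi$ and $s<t<e$,*

$$\operatorname{rank}P[s,t]+\operatorname{rank}P[t,e]\ge j+\rho.$$

*The inequality is strict if the vertex of $P$ in layer $t$ does not lie on $\Pi'$.*

**Proof.** Take potentials $\pi,\pi'$ as in (F4), and set $\delta=\pi-\pi'$. We may add small constants to $\pi'$, independently on each path of $\Pi'$ and on each remaining vertex. So assume that $\delta$ is injective on layer $t$. After shifting $\pi$, assume also that $\delta$ vanishes at the vertex of $P$ in that layer.

The function $\delta$ is nonincreasing along paths of $\Pi$ and nondecreasing along paths of $\Pi'$. Both $\max(\pi,\pi')$ and $\min(\pi,\pi')$ are potentials.

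On $[s,t]$, take the paths of $\Pi$ with $\delta\ge0$ in layer $t$, and those of $\Pi'$ with $\delta<0$ there. These signs persist throughout $[s,t]$, so the paths are disjoint and tight for $\max(\pi,\pi')$.

On $[t,e]$, take the paths of $\Pi$ with $\delta\le0$ in layer $t$, and those of $\Pi'$ with $\delta>0$ there. In the same way, they are disjoint and tight for $\min(\pi,\pi')$.

The two flows use $P$ twice and every other path once, except for a path of $\Pi'$ that meets $P$ in layer $t$. ∎

**Corollary 7.**

*(a) If $[s,t]$ and $[t,e]$ have rank at most $\rho$, then all $\rho$-flows across $[s,e]$ use the same vertices in layer $t$.*

*(b) Let $P$ cross a span of rank $\rho$. If $P$ and its restriction to a subspan $u$ both have rank $j$, then each nonempty part of $P$ before or after $u$ has rank at least $\rho$.*

**Proof.** In (a), the strict inequality would otherwise give $2\rho>2\rho$. In (b), split $P$ at an end of $u$. The part containing $u$ has rank at most $j$ by (F1), so the other has rank at least $\rho$. ∎

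Part (a) forces flows of maximal size through common gates. Part (b) forces a path of smaller rank through the same gates, except around one location. Appendix B deduces that there are at most $n(\log n)^{k-j+o(1)}$ different $j$-flows. The case $j=1$ is Theorem 2.

### 5.2 Segmenting the Envelope

**Corollary 8.** *For fixed $k$ and $\varepsilon>0$, the hinges of (2) can be listed in order using $O(n(\log n)^{k+\varepsilon})$ arithmetic operations and comparisons.*

**Proof.** Halve the chain recursively. For each span, store the $k^2$ envelopes with prescribed end labels. They arise from those of the two halves by $O(k^3)$ sums and maxima, each computed by a linear-time merge. Theorem 2 bounds the work on each of the $O(\log n)$ levels. ∎

This can replace Algorithm 4 of Yu et al. (2010) as the source of the hinges and slopes for their line search.

## 6. Related Work

### 6.1 Parametric Shortest Paths

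Negating the scores turns (2) into a parametric shortest path problem. On general graphs with $n$ vertices the worst case is $n^{\Theta(\log n)}$ (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001), and this remains true for planar graphs (Gajjar and Radhakrishnan, 2019). Those lower bounds use graphs of growing width.

For bounded treewidth, Fernández-Baca and Slutzki (1994) prove polynomial upper bounds. Gajjar and Radhakrishnan (2019) also study thin directed grids, in which a path cannot return to an earlier row. Their Theorem 6 constructs alternation-free sequences of $n^{\log_2k}$ paths at width $k$. Thus Theorem 2 cannot follow solely from the fact that each subpath is optimal on an interval.

Envelopes of $n$ line segments can have $\Omega(n\,\alpha(n))$ pieces, where $\alpha$ is the inverse Ackermann function (Wiernik and Sharir, 1988), and can be encoded as maxima of prefix sums. We know of no earlier work that yields a stronger lower bound for fixed $k$.

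### 6.2 Origins of the Techniques

The digit reversal in Lemma 3 is that of the van der Corput–Hammersley point set. Using a growing base to gain a factor $\log n/\log\log n$ is familiar from range searching (Chazelle, 1990).

The rank of a span is a version of tropical rank (Develin et al., 2005). Izhakian and Merlet (2018) use induction on tropical ranks to obtain semigroup identities. Closure of potentials under maxima and minima is classical. The appendices borrow the ideas of tree contraction (Miller and Reif, 1985) and dynamic path decomposition (Sleator and Tarjan, 1983).

## 7. Discussion and Outlook

For fixed $k$, a chain has $n(\log n)^{k-1+o(1)}$ hinges in the worst case. This limits every line search that lists hinges or walks through them. It does not limit methods that locate the minimizer alone, such as parametric search. Nor do we claim that subBFGS itself generates the search line of Section 2.1.

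Our examples use position-dependent transition scores of widely varying magnitudes. Treating pairs of consecutive labels as labels transfers them to a model with $k^2$ labels, one fixed transition matrix, and position-dependent unary scores. The best exponent for that model remains open. So does the $(\log n)^{o(1)}$ gap between our two theorems, including the question whether $H(n,2)=\Theta(n\log n/\log\log n)$.

## References

- P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
- B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM*, 37, 1990.
- M. Develin, F. Santos, and B. Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, 2005.
- D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms*, 16, 1994.
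- K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.
- D. Gusfield. *Sensitivity analysis for combinatorial optimization.* Memo UCB/ERL M80/22, Berkeley, 1980.
- Z. Izhakian and G. Merlet. Semigroup identities of tropical matrices through matrix ranks. Preprint, 2018.
- G. Miller and J. Reif. Parallel tree contraction and its application. *FOCS*, 1985.
- K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 63, 2001.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26, 1983.
- A. Wiernik and M. Sharir. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete Comput. Geom.*, 3, 1988.
- J. Yu, S. V. N. Vishwanathan, S. Günter, and N. N. Schraudolph. A quasi-Newton approach to nonsmooth convex optimization problems in machine learning. *JMLR*, 11, 2010. arXiv:0804.3835.

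## Appendix A. Products of Piecewise Linear Matrices

Matrix products are max-plus products, and $\oplus$ is the entrywise maximum. Entries depend on $\eta$, may jump, and may equal $-\infty$. A *piece* of a matrix is a maximal interval on which each entry is affine or identically $-\infty$. For a discrete object, such as a pointer, a piece is a maximal interval of constancy. Intervals on which an object is undefined also count as pieces.

Put $K=k^2+1$. For an integer $D\ge2$, let $\psi(D)\ge2$ be the least number with the following property: if at most $D$ matrices of order $K$ have $S$ pieces in total on an interval, then their product has at most $\psi(D)S$ pieces there. This number is finite, because each entry of a product of affine factors is a maximum of boundedly many lines. Set

$$\gamma=\log\psi(D)/\log D.$$

**Lemma 9.** *If $H(n,2K)\le n(\log n)^{O(1)}$, then $\gamma\to0$ as $D\to\infty$.*

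**Proof.** Cut the interval into $O(1+S/D)$ phases, in each of which the factors have $s\le\min(S,2D)$ pieces in total. Within a phase, the product changes piece only at a breakpoint of a factor, or at a hinge of one of its finite entries between such breakpoints.

These hinges survive three modifications. First, replace $-\infty$ by a very negative constant. Second, make the factors continuous by interpolating very near their breakpoints. Third, add to all entries of each factor the same large multiple of $\sum_\xi|\eta-\xi|$, where $\xi$ runs over its new breakpoints. Every entry is now convex, and hence a maximum of lines. There are $O(s)$ lines in all.

Simulate each factor with $K$ input labels and $K$ output labels, at which a path may wait with score zero. Each line of entry $(x,y)$ gets one layer, containing an edge from input $x$ to output $y$. A final layer sends the outputs to the inputs of the next factor.

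The phase therefore has $O(s+H(O(s),2K))$ pieces. Summing over phases gives $\psi(D)\le(\log D)^{O(1)}$ for large $D$. ∎

**Lemma 10.** *Consider nodes with fixed depths in $\{0,\dots,L\}$, where $L\ge1$. At each $\eta$ some nodes are active, and pointers arrange them into disjoint lists of increasing depth. Each active node carries a matrix of order $K$. Suppose that the activities, pointers and matrices have $S$ pieces in total. If the product along each list is stored at its first node, then the stored products have $O(L^\gamma S)$ pieces in total. The constant may depend on $D$.*

**Proof.** Cut the lists wherever $\lfloor\text{depth}/D^i\rfloor$ changes, and call the parts $i$-lists. Let $c_i$ be the total number of pieces of their products, so that $c_0\le S$.

A change of pointer or activity creates $O(1)$ new $(i+1)$-lists. So there are $O(S)$ pairs consisting of an $(i+1)$-list and a maximal interval on which it exists. Each such list consists of at most $D$ $i$-lists, and an $i$-list belongs to only one $(i+1)$-list at a time. Hence

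$$c_{i+1}\le\psi(D)\,(c_i+O(DS)).$$

After $\lceil\log_D(L+1)\rceil$ rounds no cuts remain. ∎

A recursion $Y_u=Q_uY_{\mathrm{next}(u)}Q'_u\oplus Q''_u$ on $k\times k$ matrices is max-plus linear in the $k^2$ entries of $Y$ and one constant coordinate. Lemma 10 therefore applies to it.

## Appendix B. Proof of the Upper Bound

**Theorem 11.** *Fix $k$ and $D$, and let $n=2^L$ with $L\ge1$. For $1\le j\le k$, the number of $j$-flows across a $k$-chain of length $n$, over all $\eta$, is $O(nL^{k-j+O(\gamma)})$. The constant in the exponent depends only on $k$.*

**Proof.** We use downward induction on $j$. The dyadic spans form a binary tree, and we call them *nodes*. Summing the induction hypothesis over all depths gives

$$\#\{i\text{-flows across all nodes}\}=O(nL^{k-i+1+O(\gamma)})\qquad(i>j).\tag{10}$$

For $j=k$ this is vacuous.

Call a family of $\eta$-dependent objects indexed by nodes *cheap* if it has $O(nL^{k-j+O(\gamma)})$ pieces in total. Two operations preserve cheapness, and we use them a number of times that depends only on $k$.

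- Each node may combine boundedly many values of cheap families by max-plus operations. It must read them at cheaply specified nodes, and each node must be read boundedly often at any $\eta$.
- By Lemma 10, we may solve a recursion with cheap coefficients along cheap lists. The solution is cheap *at the first nodes of the lists*. The pairing of first and last nodes is also cheap, since a pointer change affects $O(1)$ lists.

The *level* of a node $u$ is $\max(j,\operatorname{rank}u)$. Let $M_u$ be the matrix of scores of the paths across $u$ of rank greater than $j$, with $-\infty$ elsewhere. By (10) and (F3), the levels and the $M_u$ are cheap.

Every finite matrix entry below is the score of a path between the corresponding vertices, and we say that the matrix *contains* this path. If the consecutive parts of an optimal path are contained in the factors of a product, then the path is contained in the product. A *cover* of $u$ is a matrix containing every path across $u$ of rank at least $j$. By (F1), products of covers of adjacent spans are covers.

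A *top* is the root, or a node whose level exceeds that of its parent. We construct cheap covers $N_u$ for the tops of level $\rho$, successively for $\rho=k,\dots,j$. This proves the theorem: each piece of the root's cover contains at most $k^2$ paths, and so accounts for $O(1)$ flows.

**Step 1: Contracting the tree.** A *fork* is a node of level $\rho$ with two children of level $\rho$. Let every other node of level $\rho$ point to its child of level $\rho$, if it has one. The resulting lists start at the tops of level $\rho$ and at the children of forks. Any child of higher level is a top, and so already has a cover.

Suppose the list starting at $u$ does not end in a fork. Then $u$ is either a span of length one, covered by its own score matrix, or a union of higher tops hanging off the list. Multiplying their covers gives a cheap cover $N_u$.

Let $T$ be the set of first nodes of the remaining lists. For $u\in T$, let $u_0,u_1$ be the left and right children of the fork that ends its list. Let $U_u$ and $V_u$ be the products of the covers to the left and right of this fork within $u$, with empty products equal to the identity. Make $T$ a forest by declaring $u$ the parent of whichever of $u_0,u_1$ lie in $T$. Call $u$ *branching* if both do. All these data are cheap, and it remains to cover the roots of $T$.

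The *gate* of a leaf $u$ of $T$ is the set of vertices used by the $\rho$-flows across its fork in the middle layer of that fork. All such flows use the same set, by Corollary 7(a). If there is no such flow, the gate is empty. Gates are cheap, because each piece of $N_{u_0}N_{u_1}$ allows only $O(1)$ flows, each for an interval of $\eta$.

For $u\in T$, let $\alpha(u)$ and $\omega(u)$ be the layers of the first and last gates in its subtree. Define

$$\mathrm{In}_u=\begin{cases}U_u\,\mathrm{In}_{u_0}&\text{if }u_0\in T,\\ U_uN_{u_0}\,\mathrm{In}_{u_1}&\text{if only }u_1\in T,\\ U_uN_{u_0}\text{ with columns outside the gate set to }-\infty&\text{if }u\text{ is a leaf.}\end{cases}$$

This matrix contains every path of rank at least $j$ from the start of $u$ to its first gate. It is cheap at roots and at right children of branching nodes. Its mirror image $\mathrm{Out}_u$ leads from the last gate to the end of $u$, and is cheap at roots and at left children of branching nodes.

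**Step 2: The case $\rho=j$.** The only possible top of level $j$ is the root $v$ of the whole tree. Assume $v\in T$.

For branching $u$, obtain $Z_u$ from $\mathrm{Out}_{u_0}\mathrm{In}_{u_1}$ by keeping only a best set of $j$ finite entries in distinct rows and columns. Break ties in a fixed order, and keep nothing if there is no such set. The choice changes $O(1)$ times per piece, so the $Z_u$ are cheap.

Let $Z$ be their product from left to right. Each factor has at most one finite entry per row, so $Z$ changes piece only when a factor or the forest $T$ does. Hence $N_v=\mathrm{In}_v\,Z\,\mathrm{Out}_v$ is cheap.

Any $j$-flow across $v$ passes through every gate. By (F4), its segments between consecutive gates are exactly the entries kept in the corresponding $Z_u$. So $N_v$ is a cover.

**Step 3: The case $\rho>j$.** Every node of $T$ now has rank $\rho$. Let $\Pi_u$ be the first $\rho$-flow across $u$ in some fixed order. It is cheap by (10). Let $\Lambda_u[s,t]$ be the matrix of its segments between layers $s$ and $t$.

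In this case $\alpha$ and $\omega$ are cheap at *all* nodes of $T$. Indeed, while $u$ stays in $T$, they change only when a dyadic descendant of $u$ starts or ceases to have rank above $\rho$. By (10) with $i=\rho+1\ge j+2$, this happens $O(nL^{k-j-1+O(\gamma)})$ times in total. Each such event affects at most $L$ ancestors. So all matrices $\Lambda_u$ used below are cheap.

Let $P$ be a path of rank exactly $j$ across $u\in T$. Its *seat* is a lowest node in the $T$-subtree of $u$ on which $P$ has rank $j$. By Corollary 7(b), the parts of $P$ before and after the seat belong to $\rho$-flows. Hence the seat is unique, and $P$ passes through every gate outside it. By (F4), $P$ follows a path of $\Pi_u$ between any two gates on the same side of the seat. We distinguish three situations.

*(i) The seat contains both the first and the last gate of $u$.* Write $R_x=M_x$ for $x\in T$, and $R_x=N_x$ otherwise. Either the seat is $u$, or $u$ has exactly one child in $T$. So $P$ is contained in

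$$B_u=U_u\,(R_{u_0}R_{u_1}\oplus B'_u)\,V_u .$$

Here $B'_u=B_{u_0}N_{u_1}$ if only $u_0\in T$, and $B'_u=N_{u_0}B_{u_1}$ if only $u_1\in T$. Otherwise this term is omitted. The family $B$ is cheap at roots and at children of branching nodes.

*(ii) The seat contains the first gate but not the last.* Then the part of $P$ up to layer $\omega(u)$ is contained in $A_u$, defined as follows. At leaves, $A_u=-\infty$. If only $u_0\in T$, then $A_u=U_uA_{u_0}$. If only $u_1\in T$, then $A_u=U_uN_{u_0}A_{u_1}$. At branching nodes,

$$A_u=U_u\big(A_{u_0}\,\Lambda_u[\omega(u_0),\omega(u)]\ \oplus\ B_{u_0}\,\mathrm{In}_{u_1}\,\Lambda_u[\alpha(u_1),\omega(u)]\big).$$

The two terms correspond to a seat that misses or contains the last gate of $u_0$. This recursion runs along the same lists as that for $\mathrm{In}$, so $A$ is cheap at the same nodes.

If the seat contains the last gate but not the first, the mirror image $A'_u$ contains the part of $P$ from layer $\alpha(u)$ onward. It is cheap at the same nodes as $\mathrm{Out}$.

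*(iii) The seat contains neither gate.* Call $P[\alpha(u),\omega(u)]$ a *core path* of $u$. The seat lies in a child of $u$. If it also misses both extreme gates of that child, then the core path is a core path of the child, extended along $\Pi_u$. Otherwise $u$ is branching, and the core path is contained in the cheap matrix

$$E_u=A'_{u_0}\,\mathrm{In}_{u_1}\,\Lambda_u[\alpha(u_1),\omega(u)]\ \oplus\ \Lambda_u[\alpha(u),\omega(u_0)]\,\mathrm{Out}_{u_0}\,A_{u_1}.$$

We now count core paths. An *epoch* of $u$ is a maximal interval on which $u\in T$ and the following are constant: $\alpha(u)$, $\omega(u)$, the parent of $u$ in $T$ or its absence, and the parent's $\alpha$, $\omega$ and $\Pi$. These data are cheap.

Let $e(u)$ be the number of epochs, and $d(u)$ the number of distinct core paths of $u$ over all $\eta$. Consider the pairs consisting of an epoch and a core path occurring in it. Let $p(u)$ count those in which $u$ has a parent, and $p^\circ(u)$ those in which it is a root. Then

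$$p(u)+p^\circ(u)\le d(u)+k^2e(u).\tag{11}$$

To see this, charge the first occurrence of each path to $d(u)$. The remaining paths of an epoch also occurred in earlier epochs. By (F3) they are all optimal at one common $\eta$ in this epoch. They cross the same span, so there are at most $k^2$ of them.

A pair counted by $p(u)$ determines both the parent and the extension of the path to it. Writing $|E_u|$ for the number of pieces of $E_u$, we obtain

$$\sum_ud(u)\le\sum_up(u)+k^2\sum_u|E_u|.\tag{12}$$

Sum (11) over $u$ and apply (12). The terms $p(u)$ cancel, leaving

$$\sum_up^\circ(u)\le k^2\sum_u\big(e(u)+|E_u|\big).$$

In each epoch in which $v$ is a root of $T$, let $C_v$ be the entrywise maximum of the scores of all core paths occurring in that epoch. A maximum of lines has at most one piece per line, so the last inequality shows that $C$ is cheap. Therefore

$$N_v=M_v\oplus B_v\oplus A_v\,\mathrm{Out}_v\oplus\mathrm{In}_v\,A'_v\oplus\mathrm{In}_v\,C_v\,\mathrm{Out}_v$$

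is cheap. It contains the paths of rank above $j$ through $M_v$, and those of rank $j$ by (i)–(iii). So it is a cover, which completes both inductions. ∎

**Proof of Theorem 2.** Pad the chain so that $n$ is a power of two, and perturb it as in Section 5. Every linear piece of the envelope is the score of a 1-flow. Theorem 11 thus gives

$$H(n,k)=O\big(n(\log n)^{k-1+c_k\gamma}\big)\tag{13}$$

for every $D\ge2$, with $c_k$ independent of $D$.

Taking $D=2$ shows that $H(n,k)\le n(\log n)^{O(1)}$ for every fixed number of labels. In particular, the hypothesis of Lemma 9 holds. We may therefore choose $D$ with $c_k\gamma<\varepsilon$ and apply (13) again. ∎
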